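# The Number of Apparent Optimal Values of a Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Sturm and Zhang showed that an inexact solution of a conic convex program bounds the objective value of all dual solutions of moderate size. We call a number an *apparent value* if it is the limiting objective value of inexact primal–dual pairs whose members certify each other in this way. For a semidefinite program over an $m$-dimensional affine space of real symmetric matrices of order $n$, let $\mu=\min\{m,\ n(n+1)/2-m\}$. We prove that there are at most $\max\{1,\mu\}$ apparent values. We construct primal and dual feasible programs with exactly $\mu$ of them whenever $\mu\ge2$ and $n\ge2\mu^{1/2}+2\mu^{1/4}+10$. The largest number for order $n$ is therefore asymptotic to $n^2/4$. It follows that a finite positive duality gap of a semidefinite program is filled, apart from its apparent values, by at most $\mu-1$ families of monomial perturbations, and that this is sharp under the same condition on $n$ and $\mu$. No such bounds hold for general closed convex cones.

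**KEY WORDS:** Semidefinite programming, duality gap, inexact solutions, perturbation.

**AMS subject classification:** 90C22, 90C46, 90C31, 14P10.

## 1 Introduction

In conic convex programming, one minimizes a linear function over those points of an affine space that lie in a convex cone. We use the symmetric format of Luo, Sturm and Zhang [6]:

$$p^*=\inf\{c^{\rm T}x\mid x\in(b+\mathcal A)\cap\mathcal K\},\tag{P}$$

$$d^*=\inf\{b^{\rm T}s\mid s\in(c+\mathcal A^\perp)\cap\mathcal K^*\}.\tag{D}$$

Here $\mathcal K$ is a closed convex cone, $\mathcal A$ is a linear subspace, $b\in\mathcal A^\perp$ and $c\in\mathcal A$. Weak duality states that $p^*\ge-d^*$, and the inequality can be strict.

Computed solutions are rarely feasible. Extending work of Todd and Ye [12], Theorem 11 of [6] determines what they nevertheless prove. It implies that for every $x\in b+\mathcal A$ and every dual feasible $s'$,

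$$b^{\rm T}s'\ge-c^{\rm T}x-\operatorname{dist}(x,\mathcal K)\,\|s'\|.\tag{1}$$

If the size of an optimal solution is known in advance, such inequalities give rigorous bounds; see Jansson, Chaykin and Keil [3]. Otherwise, the natural yardstick is the size of the computed solutions. For $x\in b+\mathcal A$ and $s\in c+\mathcal A^\perp$, we are thus led to

$$\operatorname{err}(x,s):=|c^{\rm T}x+b^{\rm T}s|+\operatorname{dist}(x,\mathcal K)(1+\|s\|)+\operatorname{dist}(s,\mathcal K^*)(1+\|x\|).$$

If $\operatorname{err}(x,s)\le\tau$, then by (1) no dual feasible solution of norm at most $\Lambda(1+\|s\|)$ improves on $s$ by more than $(1+\Lambda)\tau$. The same holds on the primal side. We call $\gamma\in\Re$ an **apparent value** of (P) if there is a sequence of such pairs with $\operatorname{err}(x,s)\to0$ and $c^{\rm T}x\to\gamma$.

One would like to strengthen the theory of [6] by showing that only $p^*$ and $-d^*$ can be apparent. Failing that, one might expect $O(n)$ apparent values for a semidefinite program of order $n$, since regularization ends after $\min\{n,\dim\mathcal A\}$ steps [6, relation (31)]. Both expectations are false. We prove that a semidefinite program has at most

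$$\max\bigl\{1,\ \min\{\dim\mathcal A,\dim\mathcal A^\perp\}\bigr\}$$

apparent values, and we attain this bound exactly for all values of the minimum from $2$ up to $n^2/4-O(n^{3/2})$.

The closest earlier work is that of Tsuchiya, Lourenço, Muramatsu and Okuno [13, 14]. They relax the primal and dual semidefinite constraints by $\varepsilon$ and $\eta$, and let both tend to zero in a fixed ratio. For feasible programs in which both singularity degrees are one, they prove that the limits fill the duality gap. They also show by an example that this can fail for singularity degree two. Our results determine what replaces their theorem for arbitrary singularity degrees. One needs the curves $\eta=\theta\varepsilon^\alpha$, with exactly one exponent $\alpha$ for each pair of consecutive apparent values.

Apparent values also resemble the asymptotic critical values of a smooth semialgebraic function, which are finite in number by a theorem of Kurdyka, Orro and Simon [5]. We do not use that theorem. For the structure of programs with a duality gap, see Ramana [8] and Pataki [7].

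Section 2 collects the background, and Section 3 characterizes apparent values by means of perturbed programs. The upper bound is proved in Section 4, and the programs that attain it are constructed in Section 5. Section 6 applies the results to the filling of duality gaps. Section 7 treats a cone that is not semidefinite, and Section 8 concludes.

**Notation.** All norms are Euclidean. We write $\mathcal S^n$ for the real symmetric matrices of order $n$, with $X\bullet S=\operatorname{tr}XS$, and $\mathcal S^n_+$ for the positive semidefinite cone. Asymptotic notation refers to $t\downarrow0$ unless the context indicates otherwise. For matrix curves, $U\lesssim U'$ means that $U(t)\preceq M\,U'(t)$ for some constant $M>0$ and all small $t$.

## 2 Terminology and preliminaries

Program (P) is *strongly infeasible* if $\operatorname{dist}(b+\mathcal A,\mathcal K)>0$. The *subvalue* of an affine space $\mathcal L$ is

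$$\operatorname{sv}(\mathcal L):=\lim_{\delta\downarrow0}\ \inf\{c^{\rm T}x\mid x\in\mathcal L,\ \operatorname{dist}(x,\mathcal K)\le\delta\}.$$

We need two facts from [6].

- **(F1)** If (D) is feasible, then $\operatorname{sv}(b+\mathcal A)=-d^*$ [6, Theorem 6].
- **(F2)** If $\mathcal K$ is pointed and $p^*\ne-d^*$, then there is a nonzero $y\in\mathcal A\cap\mathcal K$ with $c^{\rm T}y\le0$ [6, Theorems 3 and 7, applied to (D)].

The definition of apparent values is symmetric: $\gamma$ is apparent for (P) if and only if $-\gamma$ is apparent for (D).

**Lemma 1** *Every apparent value lies in $[-d^*,p^*]$. If (P) and (D) are feasible, then $p^*$ and $-d^*$ are apparent.*

**Proof:** Taking limits in (1) gives $\gamma\ge-d^*$, and $\gamma\le p^*$ follows by symmetry. Now let both programs be feasible. Given $\tau>0$, fix a dual feasible $s$ with $b^{\rm T}s\le d^*+\tau$. By (F1), there are points $x\in b+\mathcal A$ with $\operatorname{dist}(x,\mathcal K)\to0$ and $c^{\rm T}x\to-d^*$. Along them, $\limsup\operatorname{err}(x,s)\le\tau$. Since $\tau$ is arbitrary, $-d^*$ is apparent. By symmetry, so is $p^*$. □

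We also use three standard facts of real algebraic geometry [1, 2]. First-order definitions preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. Finally, a semialgebraic function of $t$ is given, for small $t>0$, by a convergent Puiseux series with finitely many negative exponents. In particular, it has a limit in $[-\infty,\infty]$.

In Sections 3–6, we have $\mathcal K=\mathcal S^n_+$, and we write $B,C,X,S$ for $b,c,x,s$. Examples will be stated as the minimization of a linear function of $x\in\Re^m$ subject to $F(x)\succeq0$, where $F$ is affine and injective. This is a program (P) with $\dim\mathcal A=m$, up to an additive constant in the objective, which we ignore. Its dual is feasible if and only if the objective equals $S\bullet F(x)$ plus a constant for some $S\succeq0$.

## 3 Perturbed programs

In this section and the next, we assume that neither (P) nor (D) is strongly infeasible. This holds whenever there is an apparent value.

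For $X\in B+\mathcal A$, $S\in C+\mathcal A^\perp$ and $\varepsilon,\eta\ge0$, put $\hat X=X+\varepsilon I$ and $\hat S=S+\eta I$. Since $X\bullet S=C\bullet X+B\bullet S$, we have

$$\hat X\bullet\hat S=C\bullet X+B\bullet S+\eta\operatorname{tr}\hat X+\varepsilon\operatorname{tr}\hat S-n\varepsilon\eta.\tag{2}$$

For $\varepsilon,\eta>0$, define

$$v(\varepsilon,\eta):=\min\{C\bullet X+\eta\operatorname{tr}\hat X\mid X\in B+\mathcal A,\ \hat X\succeq0\}.$$

Up to notation and the term $\varepsilon\operatorname{tr}C$, this is the function of [13, 14]. Both constraints $\hat X\succeq0$ and $\hat S\succeq0$ can be satisfied strictly. Hence there is an *optimal pair*, satisfying these constraints with $\hat X\bullet\hat S=0$ [6, Theorem 7]. There is also a unique *central pair*, with $\hat X\succ0$ and $\hat S=\hat X^{-1}$ [4].

The function $v$ is finite and semialgebraic, and it is concave and nondecreasing in $\eta$. Therefore

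$$V(\alpha):=\lim_{t\downarrow0}v(t,t^\alpha)\in[-\infty,\infty]$$

is a nonincreasing function of the positive rational number $\alpha$.

**Lemma 2** *Let $\gamma$ be an apparent value. There are semialgebraic curves $X^\circ(t)\in B+\mathcal A$ and $S^\circ(t)\in C+\mathcal A^\perp$ with $C\bullet X^\circ\to\gamma$ and $B\bullet S^\circ\to-\gamma$, and a nonempty open interval $J\subset(0,\infty)$, with the following properties. For rational $\alpha\in J$ and $(\varepsilon,\eta)=(t,t^\alpha)$,*

$$\operatorname{dist}(X^\circ,\mathcal K)=o(\varepsilon),\quad\operatorname{dist}(S^\circ,\mathcal K)=o(\eta),\quad\eta\|X^\circ\|\to0,\quad\varepsilon\|S^\circ\|\to0.\tag{3}$$

*Moreover, uniformly over all $X\in B+\mathcal A$ and $S\in C+\mathcal A^\perp$ with $\hat X,\hat S\succeq0$,*

$$C\bullet X+\tfrac12\eta\operatorname{tr}\hat X\ge\gamma-o(1),\qquad B\bullet S+\tfrac12\varepsilon\operatorname{tr}\hat S\ge-\gamma-o(1).\tag{4}$$

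*In particular, $V(\alpha)=\gamma$.*

**Proof:** Select, semialgebraically in $\tau>0$, a pair with $\operatorname{err}(X^\circ,S^\circ)+|C\bullet X^\circ-\gamma|\le\tau$. As $\tau\downarrow0$, the functions $1+\|S^\circ\|$ and $1+\|X^\circ\|$ have exact orders $\tau^{-a}$ and $\tau^{-a'}$ for some rationals $a,a'\ge0$. Thus

$$\operatorname{dist}(X^\circ,\mathcal K)=O(\tau^{a+1}),\qquad\operatorname{dist}(S^\circ,\mathcal K)=O(\tau^{a'+1}).$$

Reparametrize by $t=\tau^{a+1/2}$. Then (3) holds whenever $a'<(a+\frac12)\alpha<a'+1$, and this condition defines $J$.

For small $t$, we have $S^\circ+\frac12\eta I\succeq0$. Expanding $\hat X\bullet(S^\circ+\frac12\eta I)\ge0$ by (2) gives the first inequality of (4). The second is symmetric. Finally, (4) gives $V(\alpha)\ge\gamma$, and the trial point $X^\circ$ gives $V(\alpha)\le\gamma$. □

For the converse, we look for a scale at which $v$ hardly changes. The idea is that of Struwe's monotonicity trick [10].

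**Lemma 3** *Let $\varepsilon(t),\eta(t)>0$ tend to zero, and let $\gamma_-\le\gamma_+$ be real numbers. Suppose that*

$$\limsup v(\varepsilon,\eta)\le\gamma_+\qquad\text{and}\qquad\liminf v(\Lambda\varepsilon,\eta/\Lambda)\ge\gamma_-\quad\text{for every fixed }\Lambda\ge1.$$

*Then $[\gamma_-,\gamma_+]$ contains an apparent value.*

**Proof:** Fix an integer $k\ge1$. Put $\varepsilon_j=2^j\varepsilon$, $\eta_j=2^{-j}\eta$ and $v_j=v(\varepsilon_j,\eta_j)$. For $0\le j<k$, let $(X_j,S_j)$ be an optimal pair for the parameters $(\varepsilon_{j+1},\eta_j)$, and let $u_j=v(\varepsilon_{j+1},\eta_j)$. Using $X_j$ as a trial point for $v_{j+1}$, and using $S_j$ in (2) to bound $v_j$, we obtain

$$v_{j+1}\le u_j-\tfrac12\eta_j\operatorname{tr}\hat X_j,\qquad v_j\ge u_j+\tfrac12\varepsilon_{j+1}\operatorname{tr}\hat S_j-n\varepsilon\eta.$$

Hence every $u_j$ lies within $o(1)$ of $[\gamma_-,\gamma_+]$. Summing over $j$ shows that for some $j$,

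$$\sigma:=\eta_j\operatorname{tr}\hat X_j+\varepsilon_{j+1}\operatorname{tr}\hat S_j\le2(\gamma_+-\gamma_-)/k+o(1).$$

We have $\operatorname{dist}(X_j,\mathcal K)\le\sqrt n\,\varepsilon_{j+1}$ and $\|S_j\|\le\operatorname{tr}\hat S_j+\sqrt n\,\eta_j$, and symmetrically. Together with (2), this yields

$$\operatorname{err}(X_j,S_j)\le(1+\sqrt n)\sigma+o(1),\qquad|C\bullet X_j-u_j|\le\sigma.$$

Now let $k\to\infty$, choosing $t$ sufficiently small for each $k$, and pass to a subsequence on which the objective values converge. □

If $\alpha<\alpha'$, then $v(\Lambda t,t^\alpha/\Lambda)\ge v(\Lambda t,(\Lambda t)^{\alpha'})$ for small $t$. When $V(\alpha)$ and $V(\alpha')$ are finite, Lemma 3 therefore shows that

$$[V(\alpha'),V(\alpha)]\ \text{ contains an apparent value.}\tag{5}$$

Lemma 2 and (5) give the following characterization.

**Theorem 1** *Consider a semidefinite program for which neither (P) nor (D) is strongly infeasible. A real number $\gamma$ is apparent if and only if $V(\alpha)=\gamma$ for all rational $\alpha$ in some nonempty open interval.*

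**Example 1** Let $m\ge2$, and minimize $-(x_1+\dots+x_{m-1})$ subject to

$$\begin{bmatrix}x_0&x_1\\x_1&0\end{bmatrix}\succeq0,\qquad\begin{bmatrix}x_0&x_j\\x_j&x_{j-1}\end{bmatrix}\succeq0\quad(2\le j<m),\qquad1-x_j\ge0\quad(1\le j<m).$$

This program has $m$ variables and order $3(m-1)$, and it is primal and dual feasible.

Consider a minimizer for $v(t,t^\alpha)$. Since $x_j\le1+t$ for $j\ge1$, comparison with $x=0$ gives $x_0=O(t^{-\alpha})$. By induction, $x_j=O(t^{e_j(\alpha)})$ for $j\ge1$, where $e_j(\alpha)=2^{-j}(1+\alpha)-\alpha$. Conversely, for $0<\beta<\alpha$, the point with $x_0=t^{-\beta}$ and $x_j=\min\{1,t^{e_j(\beta)}\}$ satisfies the perturbed constraints, and its trace term tends to zero. Away from the thresholds $1/(2^j-1)$, we thus have

$$V(\alpha)=-\#\{j\mid1\le j<m,\ \alpha>1/(2^j-1)\}.$$

The apparent values are $0,-1,\dots,-(m-1)$.

## 4 An upper bound

We will show that distinct apparent values are the subvalues of a chain of affine subspaces of $B+\mathcal A$. The subspaces are read off from the central pairs. Central paths of perturbed programs were also used in [13], and Sremac, Woerdeman and Wolkowicz [9] related the orders of their eigenvalues to the singularity degree.

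For each apparent value, fix curves $X^\circ,S^\circ$ and an interval $J$ as in Lemma 2. The intervals of distinct values are disjoint. We call a rational number in one of them a *plateau exponent*. For such an $\alpha$, let $P_\alpha(t)$ be the matrix $\hat X$ of the central pair at $(\varepsilon,\eta)=(t,t^\alpha)$. It is a semialgebraic curve.

A curve $U(t)\succeq0$ is *$\alpha$-admissible* if $U=Y+\delta I$, where

$$Y(t)\in B+\mathcal A,\qquad0\le\delta(t)=O(t),\qquad C\bullet Y\le O(1),\qquad\operatorname{tr}U=O(t^{-\alpha}).$$

**Lemma 4** *If $\alpha$ is a plateau exponent, then $P_\alpha$ is $\alpha$-admissible, and $U\lesssim P_\alpha$ for every $\alpha$-admissible $U$.*

**Proof:** For the central pair $(X,S)$, the left side of (2) equals $n$. Subtracting the two inequalities (4) gives

$$\eta\operatorname{tr}\hat X+\varepsilon\operatorname{tr}\hat S\le2n+o(1).$$

Then $C\bullet X$ and $B\bullet S$ are bounded below by (4), and hence bounded above by (2). So $P_\alpha$ is admissible. For any admissible $U$, relation (2) gives

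$$U\bullet P_\alpha^{-1}=C\bullet Y+B\bullet S+\eta\operatorname{tr}U+\delta\operatorname{tr}\hat S-n\delta\eta\le O(1).$$

Since $U\succeq0$, we have $U\preceq(U\bullet P_\alpha^{-1})P_\alpha$, and the claim follows. □

In particular, plateau exponents $\alpha<\alpha'$ satisfy

$$P_\alpha(2t)\lesssim P_\alpha(t),\qquad P_\alpha(t)\lesssim P_{\alpha'}(t),\qquad P_\alpha(t^{\alpha'/\alpha})\lesssim P_{\alpha'}(t).\tag{6}$$

The first relation allows us to describe $P_\alpha$ in a basis that does not depend on $t$.

**Lemma 5** *Let $P(t)\succ0$ be a semialgebraic curve with $P(2t)\lesssim P(t)$. There are an orthonormal basis of $\Re^n$ and rationals $w_1\le\dots\le w_n$ such that, in this basis,*

$$D(t)^{-1}P(t)D(t)^{-1}\to G\succ0,\qquad\text{where }D(t):=\operatorname{diag}(t^{w_1},\dots,t^{w_n}).$$

**Proof:** For $u\ne0$, let $t^{2w(u)}$ be the exact order of $u^{\rm T}P(t)u$, and put $w(0)=\infty$. By the triangle inequality, the sets $\{u\mid w(u)\ge r\}$ are nested linear subspaces. Choose an orthonormal basis such that each of them is spanned by basis vectors. Let $w_1\le\dots\le w_n$ be the values of $w$ on this basis. Then $w(u)=\min\{w_i\mid u_i\ne0\}$.

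The matrix $D^{-1}PD^{-1}$ is positive definite with a bounded diagonal. Being semialgebraic, it converges to some $G\succeq0$. Scaling the relation $P(2t)\preceq MP(t)$ by $D(t)^{-1}$ on both sides and taking limits gives $D(2)GD(2)\preceq MG$. Hence $\operatorname{Ker}G$ is invariant under $D(2)$.

If this kernel were nonzero, it would contain an eigenvector $u$ of $D(2)$. All indices in the support of $u$ have the same weight $w(u)$. Thus $u^{\rm T}Gu=\lim t^{-2w(u)}u^{\rm T}Pu>0$, a contradiction. □

Write $w_i(\alpha)$ for the weights of $P_\alpha$. We call $\alpha$ *generic* if $w_i(\alpha)+w_j(\alpha)=0$ holds only when $w_i(\alpha)=w_j(\alpha)=0$.

**Lemma 6** *All but finitely many plateau exponents are generic.*

**Proof:** By Lemma 5, the $i$th largest eigenvalue of $P_\alpha$ has exact order $t^{2w_i(\alpha)}$. For $\alpha<\alpha'$, the last two relations of (6) therefore give

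$$w_i(\alpha')\le w_i(\alpha),\qquad w_i(\alpha')\le(\alpha'/\alpha)\,w_i(\alpha).$$

Suppose that $w_i+w_j$ vanishes at both $\alpha$ and $\alpha'$. By the first inequality, neither weight changes from $\alpha$ to $\alpha'$. By the second, both are then nonnegative, and so both are zero. Each pair $(i,j)$ thus violates genericity for at most one exponent. □

For a plateau exponent $\alpha$, define

$$\mathcal L_\alpha:=\{Y\in B+\mathcal A\mid Y\lesssim P_\alpha\ \text{and}\ -Y\lesssim P_\alpha\}.$$

In the basis of Lemma 5, the condition says that $D^{-1}YD^{-1}$ is bounded. Hence

$$\mathcal L_\alpha=\{Y\in B+\mathcal A\mid Y_{ij}=0\ \text{whenever}\ w_i+w_j>0\}.\tag{7}$$

**Lemma 7** *If $\alpha$ is a generic plateau exponent for the apparent value $\gamma$, then $\mathcal L_\alpha$ is a nonempty affine space and $\operatorname{sv}(\mathcal L_\alpha)=\gamma$.*

**Proof:** We work in the basis of Lemma 5. By (3), the curve $X^\circ+tI$ is $\alpha$-admissible. By Lemma 4, its $(i,j)$ entry is $O(t^{w_i+w_j})$. Let $Y(t)$ consist of the terms with nonpositive exponent in the Puiseux series of $X^\circ$. The constant coefficient of that series lies in $B+\mathcal A$, and all other coefficients lie in $\mathcal A$. By (7), it follows that $Y(t)\in\mathcal L_\alpha$. Since $Y-X^\circ\to0$, we obtain $\operatorname{sv}(\mathcal L_\alpha)\le\gamma$.

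Next, $S^\circ+t^\alpha I\succeq0$ for small $t$. By (2), (3) and Lemma 4, its inner product with $P_\alpha$ is bounded. Since $D^2\lesssim P_\alpha$, its $(i,j)$ entry is $O(t^{-w_i-w_j})$. Let $\bar S$ be the constant coefficient of its Puiseux series, which is also that of $S^\circ$. Then

$$\bar S\in C+\mathcal A^\perp,\qquad B\bullet\bar S=-\gamma,\qquad\bar S_{ij}=0\ \text{whenever}\ w_i+w_j<0.$$

Let the subscript $0$ denote the principal submatrix on $\{i\mid w_i=0\}$. The matrix $\bar S_0$ is a limit of positive semidefinite matrices, so $\bar S_0\succeq0$. For every $Y\in\mathcal L_\alpha$, genericity and (7) now give

$$C\bullet Y-\gamma=Y\bullet\bar S=Y_0\bullet\bar S_0\ge-\operatorname{dist}(Y,\mathcal K)\,\|\bar S\|.$$

Hence $\operatorname{sv}(\mathcal L_\alpha)\ge\gamma$. □

**Theorem 2 (Upper bound)** *A semidefinite program has at most $\max\{1,\min\{\dim\mathcal A,\dim\mathcal A^\perp\}\}$ apparent values.*

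**Proof:** Take $N\ge2$ distinct apparent values. Choose a generic plateau exponent for each, and order these as $\alpha_1<\dots<\alpha_N$. By (6),

$$\mathcal L_{\alpha_1}\subseteq\dots\subseteq\mathcal L_{\alpha_N}\subseteq B+\mathcal A.$$

By Lemma 7, these $N$ affine spaces are nonempty and have distinct subvalues. Their dimensions therefore increase strictly.

Lemma 1 shows that $p^*\ne-d^*$. By (F2), there is a nonzero $Z\in\mathcal A\cap\mathcal K$ with $C\bullet Z\le0$. The curve $P_{\alpha_1}+Z$ is $\alpha_1$-admissible, so $Z\lesssim P_{\alpha_1}$. Thus $\mathcal L_{\alpha_1}$ contains a line parallel to $Z$, and $N\le\dim\mathcal A$ follows. Applying this conclusion to (D) gives $N\le\dim\mathcal A^\perp$. □

## 5 Attainment of the bound

Example 1 attains the bound, but its order grows linearly with $m$. Theorem 2 leaves room for $m$ apparent values at order about $2\sqrt m$, and we now reach this order.

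The starting point is familiar from Ramana's gap example [8] and Sturm's example of high singularity degree [11]: an off-diagonal entry can be nonnegligible only if the product of its two diagonal entries is. In our construction, about half of the off-diagonal entries are released by this mechanism, one at a time. The other half convert each release into a change of the objective value.

Fix $h\ge1$, and put

$$\omega=2h+2,\qquad Q=17h^2,\qquad j_g=h+1+g\quad(1\le g\le h).$$

We define a symmetric matrix $F$, indexed by $0,\dots,\omega$, through its upper triangle. Unspecified entries are zero.

*Gates.* For $1\le g\le h$, group $g$ consists of the following positions, called gates. Each holds a variable of its own.

- The position $(2g-2,\ j_g+1)$ holds $y_g$.
- If $g<h$ and $r\in\{2g-2,2g-1\}$, then $(r,l)$ holds $x_{rl}$ for $j_g+2\le l<\omega$, and $(r,\omega)$ holds $z_{r+1}$.

There are $\sum_g(1+2(h-g))=h^2$ gates, of which $3h-2$ are $y$- or $z$-gates. We may discard any set of $x$-gates, together with their variables. Number the remaining gates $1,\dots,m-1$ in lexicographic order, and let $\ell_g$ be the last number in group $g$. Any $m$ with $3h-2\le m-1\le h^2$ can be obtained in this way.

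*Partners.* An $x$- or $z$-gate $(r,l)$ of group $g$, with number $e$, has the partner position $(r+1,\ r+l-j_g)$. This position holds

$$Q^{\ell_g+1-e}y_g+x_{rl}\quad\text{for an $x$-gate},\qquad Q^{\ell_g+1-e}y_g\quad\text{for a $z$-gate}.$$

Since $j_g+2\le l\le\omega$ and $r\le2g-1$, we have

$$r+1<r+l-j_g<j_g.\tag{8}$$

All gates in row $r+1$ lie in columns beyond $j_g$. So no partner is a gate, and distinct gates have distinct partners.

*Diagonal.* Introduce one more variable $z_0$, and put $z_i=0$ for $i>2h-2$. Let

$$F_{00}=z_0,\qquad F_{ii}=1+z_i\quad(1\le i\le h+1),\qquad F_{j_gj_g}=y_g+z_{j_g},\qquad F_{\omega\omega}=0.$$

Finally, let $H$ be a square matrix of order $\lceil\sqrt h\rceil$ that holds each of $y_1,\dots,y_h$ once and is zero elsewhere. The program is

$$\inf\ -\sum_{g=1}^hQ^{\ell_g}y_g\qquad\text{s.t.}\qquad F\succeq0,\quad\begin{bmatrix}I&H\\H^{\rm T}&I\end{bmatrix}\succeq0.\tag{9}$$

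It has $\dim\mathcal A=m$ and order $2h+3+2\lceil\sqrt h\rceil$.

**Example 2** For $h=2$, the gates are $y_1,z_1,z_2,y_2$ in this order, the objective is $-Q^3y_1-Q^4y_2$, and

$$F=\begin{bmatrix}z_0&0&0&0&0&y_1&z_1\\0&1+z_1&Q^2y_1&0&0&0&z_2\\0&Q^2y_1&1+z_2&Qy_1&0&0&y_2\\0&0&Qy_1&1&0&0&0\\0&0&0&0&y_1&0&0\\y_1&0&0&0&0&y_2&0\\z_1&z_2&y_2&0&0&0&0\end{bmatrix}.$$

In the next three lemmas, we fix $k\in\{1,\dots,m-1\}$. We call gates $1,\dots,k$ *open* and the others *closed*. Let $g$ be the group of gate $k$, and let $p$ be the number of open $z$-gates.

Each of the rows $0,\dots,2h-3$ ends with a $z$-gate, and the only gate in row $2h-2$ is that of $y_h$. Therefore $2g-2\le p\le2g<j_g$. All gates in rows before $p$ are open, and all gates in rows after $p$ are closed. Gate $k+1$, if it exists, lies in row $p$.

**Lemma 8** *There are rational numbers*

$$d_0<\dots<d_p<0=d_{p+1}=\dots=d_{j_g}<d_{j_g+1}<\dots<d_\omega$$

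*with the following properties.*

*(a) The sum $d_r+d_l$ is negative for every open gate $(r,l)$ and positive for every closed gate.*

*(b) For $g'>g$, we have $d_{2g'-2}+d_{j_{g'}+1}=2d_{j_{g'}}$.*

*(c) For $1\le i\le2h-2$, we have $d_{i-1}+d_\omega\ge2d_i$, with equality if $i\le p$.*

**Proof:** Set $d_i=0$ for $p<i\le j_g$, and $d_{j_g+1}=1$. If gate $k$ is a $z$-gate, set $d_p=-\frac12$. Otherwise $p<2g$, so $d_p$ does not occur in (b). In either case, (b) defines $d_{j_g+2},\dots,d_\omega$ successively. Since $2g'-2<j_{g'}$, induction gives

$$d_{j_{g'}+1}-d_{j_{g'}}=d_{j_{g'}}-d_{2g'-2}>0.$$

If gate $k$ is not a $z$-gate, then these numbers are integers and gate $k$ has the form $(p,l)$. In that case, set $d_p=-d_l-\frac12$. Finally, set $d_{i-1}=2d_i-d_\omega$ for $i=p,\dots,1$. The stated ordering follows.

For a gate with $r<p$, we have $d_r+d_l\le d_r+d_\omega=2d_{r+1}<0$. A gate with $r\ge p$ has $l>j_g$, so $d_l\ge1$. Its sum is therefore positive if $r>p$. If $r=p$, it has the required sign by the choice of $d_p$. This proves (a).

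For $i\le p$, (c) holds by construction. For $p<i\le j_g$, it follows from (a), applied to the closed gate of $z_i$. For $i=j_{g'}>j_g$, it follows from (b) and the ordering. □

The number $t^{d_i}$ will be the size of the $i$th diagonal entry.

**Lemma 9** *For all fixed $\lambda,\lambda'>0$, program (9) satisfies*

$$\liminf v(\lambda t^{d_\omega},\lambda't^{-d_0})\ge-2Q^k.$$

**Proof:** Take a minimizer for $(\varepsilon,\eta)=(\lambda t^{d_\omega},\lambda't^{-d_0})$, and let $\hat F=F+\varepsilon I$. The second block of (9) gives $|y_{g'}|\le1+\varepsilon$ for all $g'$. Comparison with the zero solution then gives $\eta\operatorname{tr}\hat F=O(1)$. Put

$$\rho_i=t^{-d_i}\hat F_{ii},\qquad\rho=\max\{1,\rho_0,\dots,\rho_\omega\}.$$

Thus $\rho_0$ and $\rho_\omega$ are bounded. We first show that $\rho$ is bounded.

For $1\le i\le2h-2$, we have $z_i^2\le\hat F_{i-1,i-1}\hat F_{\omega\omega}$. By Lemma 8(c), $z_i=O(\sqrt\rho\,t^{d_i})$. It follows that $\rho_i=O(\sqrt\rho)$ for $1\le i\le j_g$. For $i=j_{g'}>j_g$, we also use $y_{g'}^2\le\hat F_{2g'-2,2g'-2}\hat F_{i+1,i+1}$ and Lemma 8(b), to obtain

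$$\rho_i=O\bigl(\sqrt{\rho\,\rho_{i+1}}+\sqrt\rho\bigr).$$

Downward induction from $\omega$ gives $\rho_i=O(\rho^{1-2^{-(\omega-i)}})$ for these $i$. Altogether $\rho=O(\rho^{1-2^{-h}})$, so $\rho$ is bounded.

By Lemma 8(a), the variables of all closed gates now tend to zero. In particular, $y_{g'}\to0$ for $g'>g$, and $\hat F_{ii}\le1+o(1)$ for $p<i\le j_g$.

We claim that $Q^{\ell_g-k}|y_g|\le1+o(1)$. This is already known if $k=\ell_g$. Otherwise, gate $k+1$ is a closed $x$- or $z$-gate of group $g$ in row $p$. Its partner holds $Q^{\ell_g-k}y_g+o(1)$. By (8), both indices of the partner lie strictly between $p$ and $j_g$, and the claim follows from the corresponding $2\times2$ principal minor. Therefore

$$\sum_{g'}Q^{\ell_{g'}}y_{g'}\le\sum_{e=1}^{k-1}Q^e+Q^k+o(1)\le2Q^k+o(1).$$

The trace term in $v$ is nonnegative, so the lemma follows. □

**Lemma 10** *There are $\lambda,\lambda'>0$ for which program (9) satisfies*

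$$\limsup v(\lambda t^{d_\omega},\lambda't^{-d_0})\le-Q^k/(8h^2).$$

**Proof:** Let $\kappa=1/(2h)$. With positive constants $a_{g'}$ to be chosen, put

$$y_{g'}=\kappa\quad(g'<g),\qquad y_g=\kappa^2Q^{k-\ell_g},\qquad y_{g'}=a_{g'}t^{d_{j_{g'}}}\quad(g'>g).$$

Put $z_i=t^{d_i}$ for $0\le i\le p$. Give each open $x$-gate the constant value that makes its partner zero. Set all remaining variables to zero.

We compute the limit $G$ of the scaled matrix with entries $t^{-(d_i+d_j)/2}\hat F_{ij}$, where $\hat F=F+\lambda t^{d_\omega}I$.

- *Diagonal.* We have $G_{ii}=1$ for $i\le p$, and $G_{ii}\ge\kappa$ for $p<i<j_g$. The remaining diagonal entries are $y_g,a_{g+1},\dots,a_h,\lambda$.
- *Gates.* The gate of $z_i$ with $i\le p$ has limit $1$, in column $\omega$. The gate of $y_{g'}$ with $g'>g$ has limit $a_{g'}$, in column $j_{g'}+1$. Every other gate either holds zero, or is open and holds a constant. Its limit is zero by Lemma 8(a).
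- *Partners of open gates.* For an $x$-gate, the partner is zero. For a $z$-gate, it holds a constant, in a row at most $p$ and a column before $j_g$. Its limit is zero.
- *Partners of closed gates.* In a group $g'>g$, the entry is $O(t^{d_{j_{g'}}})$ and both indices precede $j_{g'}$, so the limit is zero. In group $g$, gate number $e>k$ contributes $\kappa^2Q^{k+1-e}\le\kappa^2$, with both indices strictly between $p$ and $j_g$.

There are at most $2h$ indices strictly between $p$ and $j_g$, and $(2h-1)\kappa^2<\kappa$. The principal submatrix of $G$ on $0,\dots,j_g$ is thus strictly diagonally dominant with a positive diagonal, and so it is positive definite.

In each later column, the entries above the diagonal involve only those constants $a_{g'}$ that occur earlier on the diagonal. By taking Schur complements, we can choose $a_{g+1},\dots,a_h,\lambda$ successively so large that $G\succ0$. Then $\hat F\succ0$ for small $t$. The second block of (9) is also positive definite for small $t$, since $\|H\|\le\sqrt h\,\kappa<1$.

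The objective of (9) at this point is at most $-\kappa^2Q^k$. The trace of the perturbed matrix is $(1+o(1))t^{d_0}$, so the trace term in $v$ tends to $\lambda'$. The choice $\lambda'=\kappa^2/2$ completes the proof. □

**Theorem 3 (Sharpness)** *Let $\mu=\min\{m,\ n(n+1)/2-m\}$. If $\mu\ge2$ and*

$$n\ge2\mu^{1/2}+2\mu^{1/4}+10,$$

*then there is a primal and dual feasible semidefinite program of order $n$, with $\dim\mathcal A=m$, that has exactly $\mu$ apparent values.*

**Proof:** By interchanging (P) and (D), we may assume that $\mu=m$. Bordering all matrices with zeros preserves $\dim\mathcal A$, the feasibility of both programs, and the error of a pair. By Theorem 2, it therefore suffices to find at least $m$ apparent values at some order not exceeding $n$. For $m\le7$, Example 1 does this.

For $m\ge8$, let $h=\lceil\sqrt{m-1}\rceil$. Then $3h-2\le m-1\le h^2$, so (9) is available with $m$ variables. Its order is less than $2m^{1/2}+2m^{1/4}+7$.

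The zero solution is feasible for (9). The dual is also feasible: take $S$ supported on the second block, with entries $-Q^{\ell_g}/2$ at the positions of $y_g$ and a large diagonal.

If $F\succeq0$, then $F_{\omega\omega}=0$ forces $y_h=0$ and $z_i=0$ for $i\ge1$. Each $y_{g-1}$ lies in column $j_g$, whose diagonal entry is then $y_g$. By downward induction, all $y_g$ vanish. Hence $p^*=0$, and $0$ is apparent by Lemma 1.

By Lemmas 3, 9 and 10, each of the intervals

$$\bigl[-2Q^k,\ -Q^k/(8h^2)\bigr],\qquad k=1,\dots,m-1,$$

contains an apparent value. These intervals are disjoint, because $Q>16h^2$, and none contains $0$. □

**Corollary 1** *For $n\ge2$, the largest number of apparent values of a semidefinite program of order $n$ is at most $n(n+1)/4$. As $n\to\infty$, it is at least $n^2/4-O(n^{3/2})$.*

**Proof:** The upper bound follows from Theorem 2. For the lower bound, apply Theorem 3 with $m=\lfloor(n/2-\sqrt n)^2\rfloor$ and $n$ large. □

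## 6 Filling the duality gap

We now describe how the remaining points of the gap arise as limits of $v$.

**Theorem 4** *Consider a primal and dual feasible semidefinite program, with apparent values*

$$p^*=\gamma_1>\dots>\gamma_N=-d^*.$$

*There are rationals $0<\alpha_1<\dots<\alpha_{N-1}$ such that, with $\alpha_0=0$ and $\alpha_N=\infty$, we have $V(\alpha)=\gamma_i$ for all rational $\alpha\in(\alpha_{i-1},\alpha_i)$. Moreover, for $1\le i<N$ and every $\gamma\in(\gamma_{i+1},\gamma_i)$, the following hold.*

*(a) If $(\varepsilon,\eta)\to0$ and $v(\varepsilon,\eta)\to\gamma$ along a sequence, then $\log\eta/\log\varepsilon\to\alpha_i$.*

*(b) There is a $\theta>0$ with $v(t,\theta t^{\alpha_i})\to\gamma$.*

**Proof:** Using fixed primal and dual feasible solutions in the definition of $v$ and in (2), we see that all limits of $v$ at the origin lie in $[-d^*,p^*]$. By Theorem 1, the nonincreasing function $V$ takes each value $\gamma_i$ on an interval. By (5), it takes a value in $(\gamma_{i+1},\gamma_i)$ at no more than one point. This gives real breakpoints $\alpha_i$.

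Take rationals $\alpha'\in(\alpha_{i-1},\alpha_i)$ and $\alpha''\in(\alpha_i,\alpha_{i+1})$. For a sequence as in (a), monotonicity in $\eta$ gives $\varepsilon^{\alpha''}<\eta<\varepsilon^{\alpha'}$ eventually. This proves (a).

The function $v(t,\cdot)$ is finite and concave, and hence continuous. For small $t$, we can therefore select semialgebraically an $\eta(t)\in(t^{\alpha''},t^{\alpha'})$ with $v(t,\eta(t))=\gamma$. Write $\eta(t)=(1+o(1))\theta t^\beta$, with $\theta>0$ and $\beta$ rational. By (a), $\beta=\alpha_i$, so $\alpha_i$ is rational.

The function $W(\theta')=\lim v(t,\theta't^{\alpha_i})$ is finite and concave on $(0,\infty)$, and thus continuous. By monotonicity, $W(\theta')\le\gamma\le W(\theta'')$ whenever $\theta'<\theta<\theta''$. Hence $W(\theta)=\gamma$. □

A finite positive gap thus requires exactly $N-1$ exponents. By Theorem 2, this number is at most $\min\{\dim\mathcal A,\dim\mathcal A^\perp\}-1$, with equality for the programs of Theorem 3.

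Recall that the *singularity degree* of a feasible program is the least number of facial reduction steps needed to reach a face whose relative interior contains a feasible point. If both degrees are one, then the exponent $\alpha=1$ fills the gap [14, Theorem 3.1], and so $N\le2$. The next example shows that no bound remains when one of the degrees is allowed to be two.

**Example 3** Minimize $-(y_1+\dots+y_k)$ over $u,z_1,\dots,z_k,y_1,\dots,y_k$, subject to

$$\begin{bmatrix}u&z_j\\z_j&z_{j-1}\end{bmatrix}\succeq0,\qquad\begin{bmatrix}z_j&y_j\\y_j&0\end{bmatrix}\succeq0,\qquad\begin{bmatrix}1&y_j\\y_j&1\end{bmatrix}\succeq0\qquad(1\le j\le k),$$

where $z_0$ denotes the constant $1$.

One facial reduction step removes all indices with a zero diagonal entry. On the remaining indices, the point $u=2$, $z_j=1$, $y_j=0$ is positive definite. So the primal singularity degree is one.

In the dual, the coefficient matrix of $u$ removes the indices with $u$ on the diagonal. The sum of the coefficient matrices of $z_1,\dots,z_k$ then removes those with one of these variables on the diagonal. On the remaining indices, a positive definite dual solution has unit diagonal and off-diagonal entries $-\frac12$ in the blocks of the third kind. So the dual singularity degree is at most two.

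As in Example 1, a minimizer for $v(t,t^\alpha)$ has $u=O(t^{-\alpha})$. Hence $z_j=O(t^{-\alpha(1-2^{-j})})$, and $y_j\to0$ if $\alpha(1-2^{-j})<1$. Conversely, for $0<\beta<\alpha$, take $u=t^{-\beta}$ and $z_j=t^{-\beta(1-2^{-j})}$, with $y_j=1$ if $\beta(1-2^{-j})>1$ and $y_j=0$ otherwise. Away from the thresholds, this gives

$$V(\alpha)=-\#\{j\mid1\le j\le k,\ \alpha(1-2^{-j})>1\}.$$

There are $k+1$ apparent values.

## 7 Other convex cones

The bound of Theorem 2 involves only the subspace $\mathcal A$. Nevertheless, it does not extend to the general setting of [6].

**Example 4** For $\xi\in\Re^3_+$, let

$$f(\xi)=\int_0^1\min\{\xi_2,\ \xi_1^\theta\xi_3^{1-\theta}\}\,d\theta.$$

This function is continuous, concave and positively homogeneous. Hence

$$\mathcal K=\{(\xi,x_4)\mid\xi\in\Re^3_+,\ x_4\le f(\xi)\}$$

is a closed convex cone. Take $b=(0,1,0,0)$, $c=(0,0,0,-1)$ and $\mathcal A=\{x\mid x_1=x_2=0\}$. Then $p^*=0$. The point $(0,1,0,-1)$ is dual feasible. Letting $\xi_3\to\infty$ and then $\xi_1\downarrow0$ shows that every dual feasible $s$ has $s_2\ge1$. Thus $d^*=1$.

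Fix $\gamma\in(0,1)$, and let $\xi=(t^{1-\gamma},1,t^{-\gamma})$ with $0<t<1$. Then

$$f(\xi)=\gamma+\sigma,\qquad\text{where }\sigma=\int_\gamma^1t^{\theta-\gamma}\,d\theta\le\frac1{\log(1/t)}.$$

The gradient $(f_1,f_2,f_3)$ of $f$ at $\xi$ is nonnegative, with $f_2=\gamma$ and $\xi_1f_1+\xi_3f_3=\sigma$. By concavity and homogeneity, $(f_1,f_2,f_3,-1)\in\mathcal K^*$. For $x=(0,1,\xi_3,f(\xi))$ and $s=(f_1,\gamma,0,-1)$, we therefore have

$$\operatorname{err}(x,s)\le\sigma+\xi_1(3+f_1)+f_3(3+\xi_3)\to0,\qquad c^{\rm T}x\to-\gamma.$$

Together with Lemma 1, this shows that every point of the gap $[-1,0]$ is apparent, although $\dim\mathcal A=\dim\mathcal A^\perp=2$.

## 8 Conclusion

The inexact certificates of [6], applied at the scale of the computed solutions, can confirm many different optimal values for one program. For a semidefinite program with a duality gap, their number is at most $\min\{\dim\mathcal A,\dim\mathcal A^\perp\}$. This bound is exact in the range of Theorem 3, and the number can grow like $n^2/4$. For a general closed convex cone, the certificates may confirm every value in the gap.

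We have not determined the exact maximum when $\dim\mathcal A$ and $\dim\mathcal A^\perp$ are within $O(n^{3/2})$ of each other. This window comes mainly from the second block of (9), which serves only to keep the variables $y_g$ bounded.
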